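\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Opaque Can a Strategy-Proof Announcement Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An announcement lists the outcomes that a planner may choose at each profile of reports. Grigoryan and M\"oller show that, on a rich domain, an announcement guarantees strategy-proofness only if it leaves the planner no choice. We determine how much of this result survives without richness. Consider product domains of strict preferences with $n$ individuals, $N$ outcomes, and at least two rankings per individual. Over all such domains, the largest share of profiles at which the planner can keep a choice while guaranteeing strategy-proofness is $\Theta(\min\{1,N\sqrt{(\ln N)/n}\})$. The share equals one exactly when $N\ge n+2$. We also show that, on the unrestricted strict domain, an announcement that guarantees weak Maskin monotonicity can leave a choice only between two outcomes that everyone ranks last.
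\end{abstract}

\section{Introduction}

An institution that publishes its rules may want to leave some decisions open, and still assure participants that truthful reporting is in their interest. \citet{gm} formalize the tension between these goals. In their framework, an \emph{announcement} assigns a set of possible outcomes to each profile of reports, or \emph{problem}. It \emph{guarantees} a property if the property holds however the planner selects from these sets. Their main theorem says that an announcement that guarantees strategy-proofness must specify a single outcome at every problem.

That theorem assumes a rich domain. With strict preferences, richness requires in particular that every admissible ranking share its top outcome with another admissible ranking. This fails for single-peaked preferences on a line, where only one ranking has its peak at the left end. It also fails when each individual belongs to one of two opposing camps. In the latter case, the conclusion can fail at every problem.

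For an illustration, suppose that a council of three must set a budget of $0$, $1$, $2$, $3$ or $4$. Each member wants either as large or as small a budget as possible. The planner announces: ``If $h$ members ask for a large budget, then the budget will be $h$ or $h+1$.'' She keeps a choice at each of the eight problems, so $256$ mechanisms are compatible with her words. Under every one of them, a member who switches to asking for a large budget weakly raises the budget. Hence all $256$ mechanisms are strategy-proof.

We ask how far such examples can go. Define the \emph{opacity} of an announcement as the share of problems at which it allows more than one outcome. We consider all product domains of strict preferences with $n$ individuals and $N$ outcomes in which each individual has at least two rankings. Our main result (Theorem~\ref{thm:main}) is that the largest opacity compatible with a guarantee of strategy-proofness is, up to absolute constants,
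\[
\min\Big\{1,\;N\sqrt{(\ln N)/n}\Big\}.
\]
The upper bound is an impossibility theorem that needs no richness. If $N$ is much smaller than $\sqrt{n/\ln n}$, then on every such domain the planner must name the outcome at almost all problems. The lower bound shows that the impossibility extends no further. If $N$ is much larger than $\sqrt{n/\ln n}$, then on some domain she can keep a choice at almost all problems. Keeping a choice at \emph{all} problems is far more demanding: it takes exactly $n+2$ outcomes (Theorem~\ref{thm:full}).

Most of the work is in the lower bound. The natural candidate for the optimum is the council's rule, restricted to the $N-1$ most likely vote counts. Its opacity is of order $\min\{1,N/\sqrt n\}$, and it is exactly optimal when everyone has the same two rankings. When rankings differ across individuals, however, the planner can reuse the same outcomes about $\sqrt{\ln N}$ times over the likely range of vote counts. For instance, with $N\approx\sqrt n/(\ln n)^{1/4}$, the largest opacity tends to zero with a common pair of rankings, and to one with individual pairs.

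\citet{gm} also obtain a positive result for weak Maskin monotonicity, using an example with one individual. On the unrestricted strict domain, we extend it to any number of individuals and identify its limit: the planner's choice must be between two outcomes that everyone ranks last (Theorem~\ref{thm:maskin}).

Section~\ref{sec:model} sets out the framework. Section~\ref{sec:main} treats strategy-proofness, and Section~\ref{sec:other} treats monotonicity. Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:end} closes with open questions.

\section{Framework}\label{sec:model}

Let $I=\{1,\dots,n\}$ be the set of individuals and $X$ a set of $N\ge3$ outcomes. Individual $i$ has a set $\mathcal R_i$ of admissible rankings, which are complete and transitive relations on $X$. The strict part of a ranking $R_i$ is $P_i$. Throughout, an \emph{environment} has the set of problems $\mathcal R=\prod_i\mathcal R_i$, with $|\mathcal R_i|\ge2$ for all $i$.\footnote{Some assumption of this kind is needed. If no two problems differ in just one report, then every announcement guarantees strategy-proofness.} We do not assume richness. An environment is \emph{strict} if all admissible rankings are linear orders.

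The next definitions are those of \citet{gm}. An \textbf{announcement} $\Pi$ assigns a nonempty set $\Pi(R)\subseteq X$ to each $R\in\mathcal R$. A mechanism $\varphi:\mathcal R\to X$ is \textbf{possible} if $\varphi(R)\in\Pi(R)$ for all $R$. The announcement \textbf{guarantees} a property if all possible mechanisms have it. A mechanism is \textbf{strategy-proof} if $\varphi(R)\,R_i\,\varphi(R_i',R_{-i})$ for all $R$, $i$ and $R_i'\in\mathcal R_i$.

We say that $\Pi$ is \textbf{opaque at} $R$ if $|\Pi(R)|\ge2$. Its \textbf{opacity} is the fraction of problems at which it is opaque. Let $\omega(n,N)$ be the largest opacity of an announcement that guarantees strategy-proofness, over all strict environments with $n$ individuals and $N$ outcomes.

Selections at different problems can be made independently. Therefore $\Pi$ guarantees strategy-proofness if and only if, for all $R$, $i$ and $R_i'\ne R_i$,
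\begin{equation}\label{eq:sp}
x\,R_i\,y\qquad\text{for all }x\in\Pi(R)\text{ and }y\in\Pi(R_i',R_{-i}).
\end{equation}

If each individual has exactly two strict rankings, $P_i^0$ and $P_i^1$, we identify a problem with a vector $s\in\{0,1\}^n$ and write $h(s)=\sum_i s_i$. An \emph{$i$-step} is a pair $(s,s')$ with $s_i=0$, $s_i'=1$ and $s_{-i}=s'_{-i}$. The environment is \emph{polarized} if each $P_i^0$ is the reverse of $P_i^1$. In a polarized environment, condition \eqref{eq:sp} becomes:
\begin{equation}\label{eq:step}
\parbox{0.82\textwidth}{for every $i$ and every $i$-step $(s,s')$, the ranking $P_i^1$ places each outcome in $\Pi(s')$ weakly above each outcome in $\Pi(s)$.}
\end{equation}

\section{Main Result}\label{sec:main}

The following theorem determines the order of $\omega(n,N)$ for all $n$ and $N$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $N\ge3$ and $\lambda=N\sqrt{(\ln N)/n}$. Then
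\[
\tfrac1{402}\min\{1,\lambda\}\;\le\;\omega(n,N)\;\le\;3\min\{1,\lambda\}.
\]
Moreover, as $n\to\infty$, $\omega(n,N)$ tends to $0$ if $N/\sqrt{n/\ln n}\to0$, and tends to $1$ if $N/\sqrt{n/\ln n}\to\infty$.
\end{theorem}

We have not optimized the constants, and our construction improves on the council's rule only for very large $N$. The theorem follows from three propositions.

\subsection{The upper bound}

The first proposition allows indifferences. It bounds the total gap between what individuals receive and what the announcement assures them.

\begin{proposition}\label{prop:upper}
In any environment, let $u_i(\cdot\,;R_i):X\to[0,1]$ represent $R_i$, and draw $R$ uniformly from $\mathcal R$. If $\Pi$ guarantees strategy-proofness, then every possible mechanism $\varphi$ satisfies
\begin{equation}\label{eq:gap}
\E\sum_{i\in I}\Big[u_i(\varphi(R);R_i)-\min_{x\in\Pi(R)}u_i(x;R_i)\Big]\le\sqrt{2n\ln N}.
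\end{equation}
Consequently, $\omega(n,N)\le(N-1)\sqrt{8(\ln N)/n}$.
\end{proposition}

\begin{proof}
Denote the bracket by $\Delta_i(R)\ge0$, and let $R_i'$ be a uniform draw from $\mathcal R_i$, independent of $R$. By \eqref{eq:sp},
\[
\Delta_i(R)\,\mathbf 1\{R_i'\ne R_i\}\le u_i(\varphi(R);R_i)-u_i(\varphi(R_i',R_{-i});R_i).
\]
The left side has expectation at least $\frac12\E\Delta_i$. The law of $(R_i,\varphi(R_i',R_{-i}))$ is the product of the two marginals of $(R_i,\varphi(R))$. So the expectation of the right side is at most the total variation distance between the law of $(R_i,\varphi(R))$ and the product of its marginals. By Pinsker's inequality, this distance is at most $\sqrt{M_i/2}$, where $M_i$ is the mutual information between $R_i$ and $\varphi(R)$ in natural units \citep[see][]{ct}. Thus $\E\Delta_i\le\sqrt{2M_i}$.

Write $H$ for entropy. The reports are independent and conditional entropy is subadditive, so
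\[
\sum_iM_i=H(R)-\sum_iH(R_i\mid\varphi(R))\le H(R)-H(R\mid\varphi(R))\le\ln N.
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:gap}.

In a strict environment, let $u_i(x;R_i)$ be the number of outcomes ranked below $x$, divided by $N-1$. Take two possible mechanisms that differ wherever $\Pi$ is opaque. At such a problem, for each $i$, at least one of them has $\Delta_i\ge1/(N-1)$. Adding \eqref{eq:gap} for the two mechanisms shows that $n/(N-1)$ times the opacity is at most $2\sqrt{2n\ln N}$.
\end{proof}

\subsection{A common pair of rankings}

Let $b(n,k)$ be $2^{-n}$ times the sum of the $k$ largest numbers among $\binom n0,\dots,\binom nn$, with $b(n,k)=1$ for $k\ge n+1$. We use a theorem of \citet{erdos}: a subset of $\{0,1\}^n$ that contains no chain of $k+1$ elements in the coordinatewise order has at most $2^nb(n,k)$ elements.

\begin{proposition}\label{prop:common}
Suppose that all individuals have the same two strict rankings $P^0$ and $P^1$. An announcement that guarantees strategy-proofness has opacity at most $b(n,N-1)$. This value is attained if $P^0$ is the reverse of $P^1$.
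\end{proposition}

\begin{proof}
List the outcomes as $x_0,\dots,x_{N-1}$, from worst to best under $P^1$. Follow any sequence of steps from $(0,\dots,0)$ to $(1,\dots,1)$. By \eqref{eq:sp}, the smallest index announced after a step is at least the largest index announced before it. Hence $\Pi$ is opaque at no more than $N-1$ problems along the sequence. Every chain is contained in such a sequence, so Erd\H os's theorem gives the bound.

For attainment, choose consecutive integers $a+1,\dots,a+N-1$ such that $h(s)$ is one of them for a fraction $b(n,N-1)$ of the problems. Announce $\{x_{r-1},x_r\}$ if $h(s)=a+r$ with $1\le r\le N-1$. Announce $\{x_0\}$ if $h(s)$ is smaller, and $\{x_{N-1}\}$ if it is larger. Condition \eqref{eq:step} holds.
\end{proof}

Since $b(n,N-1)\le N/\sqrt n$, a common pair of rankings cannot produce the factor $\sqrt{\ln N}$.

\subsection{The construction}

The announcement in Proposition~\ref{prop:common} climbs a ladder of outcomes once as $h$ increases. We want to climb the same ladder repeatedly. The obstacle is the return from the top to the bottom: an individual whose report triggered this return would gain by lying.

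We therefore return different individuals at different times. Individual $i$ is returned when an estimate of $h$, computed from the \emph{other} reports, passes a threshold. While this is under way, the outcome records who has been returned. There are two competing needs. The estimates must be accurate, so that the return takes up few values of $h$. They must also generate few sets of returned individuals, because each such set uses up an outcome. The next lemma meets both needs outside a small exceptional set.

Call $U\subseteq\{0,1\}^n$ \emph{unate} if each individual can be labeled as either a \emph{supporter} or an \emph{opponent} of $U$ so that the following holds. Starting in $U$, one stays in $U$ when a supporter's report changes from $0$ to $1$, and when an opponent's report changes from $1$ to $0$.

\begin{lemma}\label{lem:est}
Let $m\ge2$ be a power of two, and let $n\ge m^4$. There are functions $g_1,\dots,g_n:\{0,1\}^n\to\mathbb R$ and unate sets $U_1,\dots,U_K$, with $K\le2^{12m}$, such that the following hold for $W=\{0,1\}^n\setminus\bigcup_kU_k$.
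\begin{enumerate}
\item[(a)] Each $g_i$ is nondecreasing in every coordinate and does not depend on $s_i$.
\item[(b)] $|W|\ge(1-2^{-m})2^n$.
\item[(c)] $|g_i(s)-h(s)|<14\sqrt{n/m}$ for all $i\in I$ and $s\in W$.
\item[(d)] The family $\mathcal G$ of all sets $\{i:g_i(s)\ge c\}$, with $s\in W$ and $c\in\mathbb R$, has at most $2^{14m}$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=2^d$ and $\sigma=\sqrt{n/m}$. Divide $I$ into $m^4=m8^d$ blocks whose sizes differ by at most one. These are the blocks of level $d$. Merge them in groups of eight to obtain the blocks of level $d-1$, and continue in this way to level $0$. Level $\ell$ has $m8^\ell$ blocks, each of size at most $2\sigma^28^{-\ell}$. A block of level $\ell\ge1$ lies in one block of level $\ell-1$, its \emph{parent}, and has seven \emph{siblings} with the same parent. Let $B_\ell(i)$ be the block of level $\ell$ that contains $i$.

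For $B\subseteq I$, let $Z_B(s)=\sum_{j\in B}(s_j-\frac12)$. For $1\le\ell\le d$, set
\[
\delta_\ell=2\sigma\,2^{-\ell},\qquad t_\ell=m\,2^{-\ell}.
\]
Each $t_\ell$ is a positive integer, and $t_d=1$. For a block $B$ of level $\ell\ge1$, let $q_B(s)$ be $Z_B(s)/\delta_\ell$ rounded toward zero to an integer. Then $q_B$ is nondecreasing in $s$, and $|Z_B-\delta_\ell q_B|<\delta_\ell$.

\medskip
\textbf{Step 1. The estimates.} Define
\[
g_i(s)=\frac n2+Z_{I\setminus B_0(i)}(s)+\gamma_i(s),
\qquad
\gamma_i(s)=\sum_{\ell=1}^d\ \sum_{B\text{ sibling of }B_\ell(i)}\delta_\ell\,q_B(s).
\]
Every term is nondecreasing, and none involves $s_i$. This proves (a).

\medskip
\textbf{Step 2. The exceptional sets.} Take a level $\ell\ge1$ and an integer vector $v=(v_B)$, indexed by the blocks of that level, with $\sum_B|v_B|=t_\ell$. Let
\[
U_{\ell,v}=\big\{s:\ Z_B(s)\ge v_B\delta_\ell\text{ whenever }v_B>0,\ \ Z_B(s)\le v_B\delta_\ell\text{ whenever }v_B<0\big\}.
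\]
Blocks of one level are disjoint, so this set is unate. Its opponents are the members of blocks with $v_B<0$, and everyone else is a supporter. Let $U_1,\dots,U_K$ list all the sets $U_{\ell,v}$.

Separating positive and negative parts shows that at most $\binom{2M+t}{t}\le(e(2M/t+1))^t$ vectors in $\mathbb Z^M$ have absolute values summing to at most $t$. For $M=m8^\ell$ and $t=t_\ell$ we have $M/t=16^\ell$, so this number is at most
\[
V_\ell=16^{(\ell+1)t_\ell}.
\]
Since $\ell+1\le2^\ell$ and $\sum_{\ell\ge1}(\ell+1)2^{-\ell}=3$,
\begin{equation}\label{eq:count}
2\le V_\ell\le16^m
\qquad\text{and}\qquad
K\le\sum_{\ell=1}^dV_\ell\le\prod_{\ell=1}^dV_\ell\le2^{12m}.
\end{equation}

Let $s$ be uniform. The inequality of \citet{hoeffding} says that, for $\tau\ge0$, each of the events $Z_B\ge\tau$ and $Z_B\le-\tau$ has probability at most $\exp(-2\tau^2/|B|)$. At level $\ell$ we have $2\delta_\ell^2/|B|\ge4\cdot2^\ell$. By independence across blocks,
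\[
\Pr(s\in U_{\ell,v})\le\exp\Big(-4\cdot2^\ell\sum_Bv_B^2\Big)\le\exp(-4\cdot2^\ell t_\ell)=e^{-4m}.
\]
Hence $\Pr(s\notin W)\le d\,16^me^{-4m}\le d\,3^{-m}\le2^{-m}$. This proves (b).

\medskip
\textbf{Step 3. Accuracy.} Every $s\in W$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{B\text{ of level }\ell}|q_B(s)|<t_\ell\qquad\text{for }\ell=1,\dots,d.
\end{equation}
Otherwise we could move the integers $q_B(s)$ of some level $\ell$ toward zero until their absolute values sum to $t_\ell$. The resulting vector $v$ would have $s\in U_{\ell,v}$.

As $t_d=1$, it follows that $|Z_B(s)|<\delta_d$ for every block of level $d$. Now
\[
h(s)=\frac n2+Z_{I\setminus B_0(i)}(s)+\sum_{\ell=1}^d\ \sum_{B\text{ sibling of }B_\ell(i)}Z_B(s)+Z_{B_d(i)}(s).
\]
Therefore $|g_i(s)-h(s)|<7\sum_{\ell=1}^d\delta_\ell+\delta_d<14\sigma$. This proves (c).

\medskip
\textbf{Step 4. Counting.} Let $q(s)$ be the list of all the integers $q_B(s)$. By \eqref{eq:count} and \eqref{eq:sparse}, it takes at most $2^{12m}$ values on $W$. Fix one value $q$. It determines every $\gamma_i$.

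For a block $A$ of level $0$, let $\nu_A$ be the number of blocks $B\subsetneq A$ with $q_B\ne0$. By \eqref{eq:sparse}, $\sum_A\nu_A\le m$. Mark these blocks and their parents. For $i\in A$, the value $\gamma_i$ depends only on which marked blocks contain $i$. Any two blocks are nested or disjoint, so $\gamma_i$ depends only on the smallest marked block that contains $i$, if there is one. Thus $\gamma_i$ takes at most $2\nu_A+1$ values on $A$.

The difference $g_i(s)-\gamma_i$ is the same for all $i\in A$. So $\{i\in A:g_i(s)\ge c\}$ has the form $\{i\in A:\gamma_i\ge c'\}$, and there are at most $2\nu_A+2\le2^{\nu_A+1}$ sets of this form. Multiplying over the $m$ blocks $A$ gives at most $2^{2m}$ members of $\mathcal G$ for each $q$. This proves (d).
\end{proof}

\begin{proposition}\label{prop:lower}
For all $n\ge1$ and $N>2^{60}$, some polarized environment with $n$ individuals and $N$ outcomes has an announcement that guarantees strategy-proofness and has opacity at least
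\[
\big(1-2N^{-1/60}\big)\frac{\lambda}{\lambda+200},\qquad\text{where }\lambda=N\sqrt{(\ln N)/n}.
\]
\end{proposition}

\begin{proof}
If $n\le N-2$, Proposition~\ref{prop:common} gives opacity one. So assume that $n\ge N-1$. Let $m$ be the largest power of two with $30m\le\log_2N$. Then $m\ge2$, $m>(\log_2N)/60$, and $n\ge2^{30m}-1\ge m^4$. Apply Lemma~\ref{lem:est}, and set
\[
L=N-1-|\mathcal G|-K,\qquad\rho=\big\lceil14\sqrt{n/m}\,\big\rceil,\qquad w=L+2\rho+1.
\]
Note that $L\ge N-2^{15m}\ge N-\sqrt N\ge1$.

\medskip
\textbf{The environment.} The $N$ outcomes are $x_0,\dots,x_L$, an outcome $y_G$ for each $G\in\mathcal G$, and $z_1,\dots,z_K$. From worst to best, the ranking $P_i^1$ lists:
\begin{enumerate}
\item the $z_k$ such that $i$ is an opponent of $U_k$, by increasing $k$;
\item the $y_G$ with $i\in G$, by increasing $|G|$;
\item $x_0,x_1,\dots,x_L$;
\item the $y_G$ with $i\notin G$, by increasing $|G|$;
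\item the $z_k$ such that $i$ is a supporter of $U_k$, by decreasing $k$.
\end{enumerate}
Sets of equal size are listed according to a fixed order on $\mathcal G$. The ranking $P_i^0$ is the reverse of $P_i^1$.

\medskip
\textbf{The announcement.} Fix $\theta\in\{0,\dots,w-1\}$, and call the integers congruent to $\theta$ modulo $w$ \emph{markers}. Each marker $c$ has a \emph{return zone} $\{c-\rho,\dots,c+\rho\}$, followed by a \emph{ladder zone} $\{c+\rho+1,\dots,c+\rho+L\}$. These zones partition the integers. Define $\Pi$ as follows.
\begin{itemize}
\item If $s\notin W$, then $\Pi(s)=\{z_k\}$ for the least $k$ with $s\in U_k$.
\item If $s\in W$ and $h(s)=c+\rho+r$ for a marker $c$ and $1\le r\le L$, then $\Pi(s)=\{x_{r-1},x_r\}$.
\item If $s\in W$ and $h(s)$ is in the return zone of a marker $c$, then $\Pi(s)=\{y_G\}$ with $G=\{j:g_j(s)\ge c\}$.
\end{itemize}
We verify \eqref{eq:step}. Let $(s,s')$ be an $i$-step, so that $h(s')=h(s)+1$. All comparisons refer to $P_i^1$.

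\medskip
\textbf{Case 1.} At least one of $s$ and $s'$ is outside $W$. Let $k$ be the least index such that $U_k$ contains one of them. If $U_k$ contains both, then $\Pi(s)=\Pi(s')=\{z_k\}$. If it contains only $s'$, then $i$ is a supporter of $U_k$ and $\Pi(s')=\{z_k\}$. Every outcome above $z_k$ is some $z_{k'}$ with $k'<k$, and no such outcome is in $\Pi(s)$. If it contains only $s$, then $i$ is an opponent of $U_k$ and $\Pi(s)=\{z_k\}$. Every outcome below $z_k$ is some $z_{k'}$ with $k'<k$, and no such outcome is in $\Pi(s')$.

In the remaining cases, both $s$ and $s'$ are in $W$.

\textbf{Case 2.} The step stays in a ladder zone. Then $\Pi(s)=\{x_{r-1},x_r\}$ and $\Pi(s')=\{x_r,x_{r+1}\}$ for some $r$, as required.

\textbf{Case 3.} The step goes from a ladder zone to the return zone of a marker $c$. Then $h(s')=c-\rho$, so $g_j(s')<c$ for all $j$ by Lemma~\ref{lem:est}(c). Hence $\Pi(s')=\{y_\emptyset\}$, and $y_\emptyset$ is above every $x_r$.

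\textbf{Case 4.} The step stays in a return zone. Write $\Pi(s)=\{y_G\}$ and $\Pi(s')=\{y_{G'}\}$. By Lemma~\ref{lem:est}(a), $G\subseteq G'$, and $i$ belongs to both sets or to neither. So either $G=G'$, or $y_{G'}$ is above $y_G$.

\textbf{Case 5.} The step goes from the return zone of a marker $c$ to a ladder zone. Then $h(s)=c+\rho$, so $g_j(s)>c$ for all $j$. Hence $\Pi(s)=\{y_I\}$, and $y_I$ is below every $x_r$.

Thus $\Pi$ guarantees strategy-proofness for every $\theta$.

\medskip
\textbf{Opacity.} For each $s\in W$, the count $h(s)$ is in a ladder zone for exactly $L$ of the $w$ values of $\theta$. By Lemma~\ref{lem:est}(b), some $\theta$ gives opacity at least $(1-2^{-m})L/w$. We have $2^{-m}<N^{-1/60}$ and
\[
2\rho+1\le31\sqrt{n/m}\le31\sqrt{60\ln2}\,\sqrt{n/\ln N}\le200\sqrt{n/\ln N}.
\]
Since $N-\sqrt N\le L\le N$, the opacity is at least
\[
\big(1-N^{-1/60}\big)\frac{N-\sqrt N}{N+200\sqrt{n/\ln N}}\ge\big(1-2N^{-1/60}\big)\frac{\lambda}{\lambda+200}.\qedhere
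\]
\end{proof}

This construction can be made to guarantee Pareto efficiency as well. All members of a block $B$ of level $d$ have the same two opposite rankings. If their reports differ, every outcome is efficient. Put two more unate sets at the front of the list: the problems where all of $B$ reports $1$, with everyone a supporter, and those where all of $B$ reports $0$, with everyone an opponent. A unanimous $B$ then receives its top outcome. The change uses two outcomes and removes at most a fraction $2^{1-|B|}$ of all problems from $W$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:upper}. If $N>2^{120}$, Proposition~\ref{prop:lower} gives $\omega(n,N)\ge\frac12\lambda/(\lambda+200)\ge\frac1{402}\min\{1,\lambda\}$.

Suppose that $N\le2^{120}$, so that $\sqrt{\ln N}<10$. By Chebyshev's inequality, at least three quarters of the vectors $s$ have $|h(s)-n/2|<\sqrt n$. This range contains at most $3\sqrt n$ integers. By Proposition~\ref{prop:common},
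\[
\omega(n,N)\ge b(n,N-1)\ge\frac34\min\Big\{1,\frac{N-1}{3\sqrt n}\Big\}\ge\frac1{60}\min\{1,\lambda\}.
\]

Finally, if $N/\sqrt{n/\ln n}\to0$, then eventually $\ln N\le\ln n$, so $\lambda\to0$. If $N/\sqrt{n/\ln n}\to\infty$, then eventually $\ln N\ge\frac13\ln n$. In that case $N\to\infty$ and $\lambda\to\infty$, and the bound in Proposition~\ref{prop:lower} tends to one.
\end{proof}

\subsection{Opacity at every problem}

By Theorem~\ref{thm:main}, opacity can tend to one with $o(\sqrt n)$ outcomes. To reach one exactly, the council's rule cannot be improved.

\begin{theorem}\label{thm:full}
$\omega(n,N)=1$ if and only if $N\ge n+2$.
\end{theorem}

\begin{proof}
The `if' direction follows from Proposition~\ref{prop:common}. For the converse, suppose that $\Pi$ satisfies \eqref{eq:sp} in a strict environment and is opaque at every problem. We show by induction on $n$ that $Y=\bigcup_R\Pi(R)$ has at least $n+2$ elements. For $n=0$ there is a single, empty problem, and $|Y|\ge2$.

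For $n\ge1$, take distinct $R_n,R_n'\in\mathcal R_n$, and let $x$ be the best element of $Y$ under $R_n$. If $x\in\Pi(R_n',R_{-n})$ for some $R_{-n}$, then \eqref{eq:sp} forces $\Pi(R_n,R_{-n})=\{x\}$, a contradiction. So $\Pi(R_n',\cdot)$ uses only outcomes in $Y\setminus\{x\}$. It is an announcement for $n-1$ individuals that satisfies \eqref{eq:sp} and is opaque at every problem. By induction, $|Y|-1\ge n+1$.
\end{proof}

\section{Other Properties}\label{sec:other}

We turn to \textbf{weak Maskin monotonicity} \citep{km}, in the form used by \citet{gm}. A problem $R'$ is a \emph{monotonic transformation} of $R$ at $x$ if $x\,P_i\,y$ implies $x\,P_i'\,y$ for all $i$ and $y$. The property requires that $\varphi(R')\,R_i'\,\varphi(R)$ for all $i$ whenever $R'$ is a monotonic transformation of $R$ at $\varphi(R)$.

In the example of \citet{gm}, the planner's only choice is between the two worst outcomes of a single individual. The next theorem shows that this feature is unavoidable on their domain, for any number of individuals.

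\begin{theorem}\label{thm:maskin}
Let $n\ge1$ and $N\ge3$, and let each $\mathcal R_i$ consist of all strict rankings.
\begin{enumerate}
\item[(i)] If $\Pi$ guarantees weak Maskin monotonicity and is opaque at $R$, then $\Pi(R)$ has exactly two elements, and they are the two lowest-ranked outcomes of every individual at $R$. In particular, an announcement that also guarantees Pareto efficiency is opaque at no problem.
\item[(ii)] Some announcement guarantees weak Maskin monotonicity and is opaque at some problem.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x,y\in\Pi(R)$ with $x\,P_i\,y$ for some $i$. We claim that $x$ is among everyone's two lowest outcomes. Suppose instead that $j$ ranks at least two outcomes below $x$. Obtain $R'$ by swapping $j$'s two lowest outcomes, and take $z\in\Pi(R')$.

The problem $R'$ is a monotonic transformation of $R$ at $x$, and some possible mechanism chooses $x$ at $R$ and $z$ at $R'$. Hence everyone ranks $z$ weakly above $x$ at $R'$. The swap therefore changes no comparison that involves $z$. So $z\,R_i\,x$, and $R$ is a monotonic transformation of $R'$ at $z$. Another possible mechanism chooses $z$ at $R'$ and $y$ at $R$, which gives $y\,R_i\,z$. This contradicts $x\,P_i\,y$ and proves the claim.

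If someone prefers $y$ to $x$, the claim applies to $y$ too. Otherwise everyone ranks $y$ below $x$. In both cases, $x$ and $y$ are everyone's two lowest outcomes. This holds for any two distinct elements of $\Pi(R)$, so $|\Pi(R)|=2$. Any third outcome Pareto dominates both.

(ii) We adapt the example of \citet{gm}. Let $\bar R$ be the problem at which everyone ranks the outcomes $x_1,\dots,x_N$ from best to worst. Call an index $k$ \emph{eligible} at $R$ if everyone ranks $x_k$ above all $x_l$ with $l>k$, and someone ranks $x_k$ above some $x_l$ with $l<k$. No index is eligible at $\bar R$. For $R\ne\bar R$, let $k^*(R)$ be the largest $k$ such that someone ranks $x_k$ above $x_{k-1}$. This index is eligible. Let $k(R)$ be the least eligible index, and set
\[
\Pi(\bar R)=\{x_{N-1},x_N\},\qquad\Pi(R)=\{x_{k(R)}\}\quad\text{for }R\ne\bar R.
\]

Let $x_k\in\Pi(R)$, and let $R'\ne R$ be a monotonic transformation of $R$ at $x_k$. It suffices to show that $R'\ne\bar R$ and $k(R')\le k$, since everyone then ranks $x_{k(R')}$ weakly above $x_k$ at $R'$. If $R\ne\bar R$, then $k$ remains eligible at $R'$, which gives both statements. If $R=\bar R$ and $k=N$, both are immediate. If $R=\bar R$ and $k=N-1$, then everyone still ranks $x_{N-1}$ above $x_N$ at $R'$, so $k(R')\le k^*(R')\le N-1$.
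\end{proof}

\section{Related Literature}\label{sec:lit}

The closest paper is \citet{gm}, to which we owe the framework and the question of which properties survive opacity. They ask whether any opacity is possible on a rich domain. We are not aware of earlier bounds on the amount that is possible without richness. For set-valued rules, \citet{kelly} and \citet{nehring} study incentive conditions that exclude misreports which are unambiguously profitable. Condition \eqref{eq:sp} is stronger, since it excludes a misreport that is profitable under even one selection.

Our upper bound belongs to the literature showing that few of many independent individuals can have a large effect on a collective outcome \citep{mp,as,gryy}. Combining Pinsker's inequality with an entropy bound is a standard way to obtain the rate $\sqrt{n\ln N}$; \citet{neyman} uses it for the variation of martingales. Proposition~\ref{prop:upper} applies this method to the planner's discretion. Proposition~\ref{prop:common} is a direct application of \citet{erdos}.

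\citet{kane} proves that a union of $k$ unate sets has average sensitivity $O(\sqrt{n\log k})$, and that random halfspaces attain this order. His result has the same logarithmic factor as ours, but it concerns the boundary of a single set. Theorem~\ref{thm:main} requires that factor for about $N$ boundaries at once, under the incentive constraints of all individuals.

Finally, the construction borrows three ideas. Making an adjustment to an individual's payoff depend only on the other reports goes back to \citet{groves}. Rounding such estimates on a shifted grid, so that they usually agree, is the consensus technique of \citet{gh}. Approximating sums on nested scales is the chaining method \citep{dudley}. The additional difficulty here is that every pattern of disagreement costs an outcome, and Lemma~\ref{lem:est} controls the number of these patterns.

\section{Conclusion}\label{sec:end}

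On product domains of strict preferences, a large population can replace richness as a reason for transparency at almost all problems. It does so on every such domain when the number of outcomes is small relative to $\sqrt{n/\ln n}$, and this threshold cannot be raised in order. Our extremal environments give each individual two rankings. We leave open the largest opacity when everyone has at least three rankings, as well as the sharp constants in Theorem~\ref{thm:main}.

\end{document}
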